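\documentclass[a4paper,11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{\bf\normalsize NECESSARY AND SUFFICIENT CONDITIONS FOR CONSISTENCY OF CONSTRAINED MAXIMUM LIKELIHOOD IN MISSPECIFIED MIXTURES OF ELLIPTICALLY-SYMMETRIC DISTRIBUTIONS}
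\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A mixture of $K\ge2$ elliptically-symmetric distributions is fitted by maximum likelihood, under an eigenvalue ratio constraint, to data from an arbitrary distribution $P$. For every non-increasing density generator, the distributions at which the estimator is strongly consistent for its population version are determined exactly. For a class of generators that includes the Student-$t$ and all log-concave families, the same is done for consistency in probability, which can hold even if the expected log-likelihood is $-\infty$ everywhere. It is not assumed that $K$ components fit better than $K-1$. The inconsistent case is described as well. For Student-$t$ mixtures and any $P$ without overly large atoms, every limit of the estimator is a population maximiser for some number $j\le K$ of components. For tails of critical weight, $j$ has a non-degenerate limit distribution given by a Poisson process.

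\vspace{2ex}\noindent
{\bf Keywords.} Finite mixture models, misspecification, eigenvalue ratio constraint, heavy tails, model-based clustering.
\end{abstract}

\section{Introduction}\label{sec:intro}

Finite mixtures are often fitted in order to find clusters, by analysts who do not believe that the model generated the data. The relevant large sample questions are then whether the fit settles down when the data come from an arbitrary distribution $P$, and what its limit is. We study these questions for the maximum likelihood estimator (MLE) of a mixture of $K$ elliptically-symmetric distributions (ESDs) on $\R^p$. Both $K$ and the density generator $g$ are fixed.

Mixture likelihoods with free scale parameters are unbounded \cite{kw56}. A standard remedy is to bound the ratios of the scale parameters \cite{hathaway85}, and its multivariate form is the eigenvalue ratio constraint (ERC). For $P$ in the model, consistency results include \cite{redner81,hathaway85} and, for ESD mixtures with a common scatter matrix, \cite{lllp19}. For $P$ outside the model, the prototype is Pollard's theorem on $K$-means \cite{pollard81}. It was carried over to elliptical classification likelihoods in \cite{gr13}, and to Gaussian mixtures under the ERC in \cite{ggmm15,ch17}.

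The most general result for the ERC that we know is due to Coretto and Hennig \cite{ch25}. Let $L_K(P)$ be the supremum of the expected log-likelihood with $K$ components. Their Theorems 2 and 3 state that population maximisers exist, and that the MLE from an i.i.d.\ sample approaches them in probability, provided that
\begin{equation}\label{eq:ch}
\begin{gathered}
P\text{ is not carried by $K$ points},\qquad g(t)=o(1/t)\ \text{ as }t\to\infty,\\
\E[\log g(\norm X^2)]>-\infty,\qquad L_{K-1}(P)<L_K(P).
\end{gathered}
\end{equation}
These conditions do not mark the boundary of consistency. The last one is hard to check, and it fails if $P$ is a mixture from the model with fewer than $K$ components. The role of the moment condition is unclear, since a single Student-$t$ distribution can be fitted consistently without any moments \cite{dsw09}. Moreover, for heavy-tailed generators the first two conditions are too weak if $P$ has large atoms (Remark~\ref{rmk:counter}).

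We locate the boundary and describe what happens beyond it. There are three contributions.
\begin{enumerate}[label=(\textit{\roman*})]
\item Theorem~\ref{thm:main}, the main result, gives necessary and sufficient conditions for strong consistency for every generator. It does the same for weak consistency under a mild regularity condition on $g$. The condition $L_{K-1}(P)<L_K(P)$ is not needed. For Student-$t$ components with $\nu$ degrees of freedom and $K\ge2$, consistency requires that the $K$ largest atoms of $P$ have total mass below $\nu/(\nu+p)$. Given this,
\begin{align*}
\text{strong consistency}&\iff \E[\log^+\norm X]<\infty,\\
\text{weak consistency}&\iff \Pr[\norm X>r]=o(1/\log r).
\end{align*}
\item Theorem~\ref{thm:limits} identifies the possible limits of the MLE when it is not consistent. Some components escape to infinity with vanishing weights, and the remaining $j\ge1$ converge to an optimal $j$-component fit. For Student-$t$ mixtures this holds without any tail condition. The data only need to be stationary and ergodic.
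\item Theorem~\ref{thm:heavy} determines $j$. For critical tails it is random in the limit, with an explicit distribution. For heavier tails only one component survives.
\end{enumerate}

Several ideas come from earlier work. Adjusting a criterion by a function of the data to avoid moment conditions goes back to Huber \cite{huber67}, and compactification of mixture parameters to \cite{kw56}. The bound $\nu/(\nu+p)$ on an atom is part of the existence condition for a single $t$ distribution \cite{kt91,dsw09}. Hennig \cite{hennig04} showed that one sufficiently remote outlier captures a mixture component, even in $t$ mixtures. Blanchard, Jaffe and Zhivotovskiy \cite{bjz25} gave examples in which this mechanism makes $K$-means inconsistent under infinite variance. For a version of $K$-means with constrained cluster sizes, they also showed that the non-diverging centres approach an optimal solution with possibly fewer centres. This is the closest precedent for (\textit{ii}). Lemma~\ref{lem:surplus} starts from Lindsay's gradient inequality \cite{lindsay83}.

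Section~\ref{sec:model} sets up the model and the estimator, and Section~\ref{sec:finite} treats existence for a given sample. Section~\ref{sec:asy} contains the limit theorem and the characterisation of consistency. Section~\ref{sec:heavy} deals with very heavy tails, and Section~\ref{sec:conclusion} states what is left open.

\section{Constrained mixtures of elliptically symmetric distributions}\label{sec:model}

A \emph{generator} is a non-increasing, left-continuous function $g:[0,\infty)\to[0,\infty)$ with $\int_{\R^p}g(\norm x^2)\,dx=1$. Left-continuity makes $g$ upper semicontinuous, and it can always be arranged by changing $g$ at countably many points. The component and mixture densities are
\[
f(x;\mu,\Sigma)=\det(\Sigma)^{-1/2}g\big((x-\mu)^{\sf T}\Sigma^{-1}(x-\mu)\big),\qquad
\psi(x;\theta)=\sum_{k=1}^K\pi_kf(x;\mu_k,\Sigma_k).
\]
Fix $\gamma\ge1$. The space $\Theta_K$ consists of all $\theta=(\pi_k,\mu_k,\Sigma_k)_{k\le K}$ with $\pi_k\ge0$, $\sum_k\pi_k=1$ and positive definite $\Sigma_k$ that satisfy the ERC $\lambda_{\max}(\theta)\le\gamma\lambda_{\min}(\theta)$. Here $\lambda_{\max}(\theta)$ and $\lambda_{\min}(\theta)$ are the extreme eigenvalues over all $K$ scatter matrices. Put
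\[
\sigma(\theta)=\lambda_{\max}(\theta)^{1/2},\qquad d_\theta(x)=\min_k\norm{x-\mu_k},\qquad G_\theta=\sum_k\pi_k\delta_{(\mu_k,\Sigma_k)}.
\]
Mixing distributions $G_\theta$ are compared in the Prokhorov metric, written $\dist$, which metrises weak convergence. The closed ball of radius $R$ about the origin is $B_R$. For a distribution $Q$, let $\alpha_K(Q)$ be the largest mass that $Q$ gives to a set of at most $K$ points. The letter $C$ denotes finite constants that may change from line to line.

\subsection{Tail behaviour of the generator}

Let $\rho(r)=\log g(0)-\log g(r^2)\in[0,\infty]$. This function is non-decreasing and left-continuous, with $\rho(0)=0$ and $\rho(r)\to\infty$ as $r\to\infty$. Fix $r_0>0$ with $\rho(r_0)<\infty$. Define
\[
a=\liminf_{r\to\infty}\frac{\rho(r)}{\log r},\qquad
\omega(r)=\sup_{u\le r}\{\rho(u)-\rho(u/2)\},
\]
where $\omega(r)=\infty$ if $\rho(r)=\infty$. Then $\omega\le\rho$. Also $p\le a\le\infty$, because $g(r^2)\operatorname{vol}(B_r)\le1$. We read $p/\infty$ as $0$.

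Call $g$ \emph{regular} if $\omega(r)\le C\{1+\rho(r)-\rho(r/2)\}$ whenever $\rho(r)<\infty$. This holds if $\omega$ is bounded. It also holds if $t\mapsto\rho(e^t)$ is convex, since $\rho(r)-\rho(r/2)$ is then non-decreasing. Thus the Student-$t$, the power exponential and all log-concave ESDs are regular. The Gaussian generator has $\rho(r)=r^2/2$, $\omega(r)=3r^2/8$ and $a=\infty$. The Student-$t$ generator has
\[
\rho(r)=\tfrac{\nu+p}2\log(1+r^2/\nu),\qquad \omega\le(\nu+p)\log2,\qquad a=\nu+p.
\]

Three inequalities will be used repeatedly. By successive halving,
\begin{equation}\label{eq:halve}
\rho(u)\le\rho(u/t)+(1+\log_2^+t)\,\omega(r)\qquad\text{for }0\le u\le r,\ t>0.
\end{equation}
With $\sigma=\sigma(\theta)$, all eigenvalues lie in $[\sigma^2/\gamma,\sigma^2]$. Hence, with $C_0=\log(g(0)\gamma^{p/2})$,
\begin{equation}\label{eq:upper}
\log\psi(x;\theta)\le C_0-p\log\sigma-\rho(d_\theta(x)/\sigma).
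\end{equation}
Finally, for every compact $T\subset\Theta_K$ there are $s>0$ and $C$ such that
\begin{equation}\label{eq:env}
\log\psi(x;\theta)\le C-\rho(\norm x/s)\qquad\text{for all }x\in\R^p,\ \theta\in T.
\end{equation}
To see this, let $\norm{\mu_k}\le r$ and $\sigma\le\bar\sigma$ on $T$, and take $s=\max\{2\bar\sigma,2r/r_0\}$. If $\norm x\ge2r$ then $d_\theta(x)/\sigma\ge\norm x/s$, and otherwise $\rho(\norm x/s)\le\rho(r_0)$. In both cases \eqref{eq:env} follows from \eqref{eq:upper}.

\subsection{The estimator and its population version}

Let $P_n$ be the empirical distribution of $X_1,\dots,X_n$. An MLE $\theta_n$ is any maximiser over $\Theta_K$ of $\ell_n(\theta)=\int\log\psi(x;\theta)\,dP_n(x)$.

We define the target through likelihood ratios, so that no moments are presupposed. Let $S_K$ be the set of $\theta^\star\in\Theta_K$ such that $\psi(\cdot;\theta^\star)>0$ $P$-a.s.\ and
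\begin{equation}\label{eq:target}
\int\log\frac{\psi(x;\theta)}{\psi(x;\theta^\star)}\,dP(x)\ \text{ exists and lies in }[-\infty,0]\quad\text{for all }\theta\in\Theta_K.
\end{equation}
If $L_K(P)=\sup_\theta\int\log\psi(\cdot;\theta)\,dP>-\infty$, then $S_K$ is the set of maximisers of the expected log-likelihood, as in \cite{ch25}. Put $\cS_K=\{G_\theta:\theta\in S_K\}$, and define $S_j$ and $\cS_j$ likewise for $j$ components.

For a set $\cS$ of mixing distributions, let $\Delta_n(\cS)$ be the supremum of $\dist(G_{\theta_n},\cS)$ over all MLEs, with $\Delta_n(\cS)=1$ if there is no MLE. The MLE is \emph{strongly consistent} if $\cS_K$ is non-empty and compact and $\Delta_n(\cS_K)\to0$ almost surely. It is \emph{weakly consistent} if the same holds with convergence in probability. Remark~\ref{rmk:param} translates this into convergence of parameters. Measurability causes no difficulty, because all suprema involving the data are suprema of jointly upper semicontinuous functions over $\sigma$-compact sets, up to terms that depend on the data alone.

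\section{Existence for a given sample}\label{sec:finite}

Whether an MLE exists depends on the share of the sample that $K$ points can carry. For Student-$t$ mixtures and data without ties, the condition in part (a) below is $n>K(1+p/\nu)$, as found in \cite{ch25}.

\begin{theorem}[Finite sample existence]\label{thm:finite}
Let $\alpha=\alpha_K(P_n)$.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha<1-p/a$, then an MLE exists.
\item If $\alpha>1-p/a$ or $\alpha=1$, then $\sup\ell_n=\infty$, and no MLE exists.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A single wide component shows that $\sup\ell_n>-\infty$. Let $2\eps$ be the smallest distance between distinct observations. An open ball of radius $\eps$ contains at most one distinct observation, so $P_n\{d_\theta\ge\eps\}\ge1-\alpha$. By \eqref{eq:upper},
\[
\ell_n(\theta)\le C_0-p\log\sigma-(1-\alpha)\rho(\eps/\sigma).
\]
The right side tends to $-\infty$ as $\sigma\to\infty$, and also as $\sigma\to0$ because $(1-\alpha)a>p$. So there is a maximising sequence along which the weights converge, the scatter matrices have positive definite limits, and each centre converges or tends to infinity. Define $\theta\in\Theta_K$ by these limits, with $0$ in place of each diverging centre. At each data point the densities of the diverging components tend to zero. Upper semicontinuity of $g$ therefore gives $\ell_n(\theta)\ge\sup\ell_n$.

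(b) Place the centres on points of total mass $\alpha$, with equal weights and scatter matrices $\sigma^2I$. If $\delta$ is the diameter of the sample, then
\[
\ell_n(\theta)\ge\log(g(0)/K)-p\log\sigma-(1-\alpha)\rho(\delta/\sigma),
\]
where the last term is absent if $\alpha=1$. If $\alpha<1$, then $(1-\alpha)a<p$. In both cases the bound tends to $\infty$ along a suitable sequence $\sigma\to0$.
\end{proof}

\begin{remark}[Large atoms]\label{rmk:counter}
Take $p=1$, $K=2$, the $t_3$ generator and $P=0.4\,\delta_{-1}+0.4\,\delta_1+0.2\,\mathcal N(0,1)$. Centres $\pm1$, equal weights and scale $\sigma\le1$ give an expected log-likelihood of at least $0.2\log(1/\sigma)-C$, so $L_2(P)=\infty$. On the other hand, $L_1(P)<\infty$ by Theorem~\ref{thm:exist} below. All conditions in \eqref{eq:ch} hold. Yet $\alpha_2(P_n)\to0.8>3/4$, so almost surely there is no MLE for large $n$. Theorems 2 and 3 of \cite{ch25} therefore need a stronger restriction on atoms, and Assumption~\ref{A} below is the exact one.
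\end{remark}

\section{Asymptotic analysis for arbitrary $P$}\label{sec:asy}

Let $X$ have distribution $P$. Four conditions play a role.

\begin{assumption}\label{A} $\alpha_K(P)<1-p/a$.\end{assumption}
\begin{assumption}\label{B} $\E[\omega(\norm X/s)]<\infty$ for some $s>0$.\end{assumption}
\begin{assumption}\label{C} $t\Pr[\rho(\norm X/s)>t]\to0$ as $t\to\infty$, for some $s>0$.\end{assumption}
\begin{assumption}\label{D} $\E[\rho(\norm X/s)]<\infty$ for some $s>0$.\end{assumption}

Assumption~\ref{A} prevents the scatter matrices from collapsing. Assumption~\ref{B} prevents them from exploding, and it holds for every $P$ in the Student-$t$ case. Assumptions~\ref{C} and~\ref{D} are the conditions of the weak and the strong law of large numbers for $\rho(\norm X/s)$. Assumption~\ref{D} implies~\ref{B} and~\ref{C}, and with $s=1$ it is the moment condition in \eqref{eq:ch}.

Assumptions \ref{B}--\ref{D} persist when $s$ is increased, and the estimation problem is equivariant under $x\mapsto x/s$. When they are used as hypotheses we may therefore take $s=1$.

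\subsection{Limits of the estimator}\label{sec:limits}

Throughout this subsection Assumptions \ref{A} and \ref{B} hold, with $s=1$. Put
\[
Z(x)=\rho(\norm x),\qquad U(x)=\omega(\norm x),\qquad m(x;\theta)=\log\psi(x;\theta)+Z(x).
\]
Pointwise statements refer to the set $\{Z<\infty\}=\{U<\infty\}$. Let $Q$ be any distribution with $\int U\,dQ<\infty$. By \eqref{eq:halve} with $t=R/r_0$, the function $Z$ is $Q$-integrable on every $B_R$. By \eqref{eq:env} and \eqref{eq:halve}, $m(\cdot;\theta)\le C(1+U)$ for each $\theta$. We can thus define
\[
M(\theta,Q)=\int m(\cdot;\theta)\,dQ\in[-\infty,\infty),\qquad M_j(Q)=\sup_{\theta\in\Theta_j}M(\theta,Q),\qquad M_j=M_j(P).
\]
The density $f(\cdot;0,I)$ has $m\equiv\log g(0)$, so $\log g(0)\le M_1\le\dots\le M_K\le\infty$. Comparison with this density shows that $m(\cdot;\theta^\star)$ is $P$-integrable if $\theta^\star\in S_j$, and also if $\theta^\star$ maximises $M(\cdot,P)$. The integral in \eqref{eq:target} then equals $M(\theta,P)-M(\theta^\star,P)$. Hence $S_j$ is the set of maximisers of $M(\cdot,P)$ over $\Theta_j$. In particular, $\cS_j\subseteq\cS_K$ if $M_j=M_K$.

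A remote component with negligible weight can change $M(\theta,P_n)$ by an unbounded amount, so the parameter space cannot be reduced to a compact set. Instead we isolate the contribution of such components. For a finite set $F\subset\R^p$ put
\[
e_F(x)=\min_{\mu\in F\cup\{0\}}\norm{x-\mu},\qquad
\Lambda(F,Q)=\int\{Z-\rho(e_F)\}\,dQ.
\]
We call $\Lambda(F,Q)$ the \emph{gain} of $F$. It involves neither weights nor scatter matrices, and its integrand is non-negative. If $F\subset B_R$, then $e_F(x)\ge\norm x/2$ outside $B_{2R}$, so
\begin{equation}\label{eq:gainfinite}
\Lambda(F,Q)\le\int_{B_{2R}}Z\,dQ+\int U\,dQ<\infty.
\end{equation}
Components centred at $F\cup\{0\}$, with equal weights and scatter matrices $I$, give
\begin{equation}\label{eq:crude}
M_j(Q)\ge\Lambda(F,Q)+\log(g(0)/j)\qquad\text{if }|F|<j.
\end{equation}

For each $j\le K$, fix a countable set $\mathcal C_j\subset\Theta_j$ on which $M(\cdot,P)$ is finite and has supremum $M_j$. Call a sequence $(Q_n)$ with $\int U\,dQ_n<\infty$ \emph{admissible} if $Q_n\to P$ weakly and, for every $R\in\N$,
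\begin{itemize}
\item $\int_{B_R}Z\,dQ_n\to\int_{B_R}Z\,dP$;
\item $\int_Bh\,dQ_n\to\int_Bh\,dP$ whenever $B$ is $B_R$ or $B_R^c$ and $h$ is one of $1$, $U$, $m(\cdot;\theta)$, $|m(\cdot;\theta)|$ with $\theta\in\bigcup_j\mathcal C_j$.
\end{itemize}
The constant sequence $Q_n=P$ is admissible, and so is any subsequence of an admissible sequence. If $(X_i)$ is stationary and ergodic with marginal distribution $P$, then $(P_n)$ is almost surely admissible. This follows from the ergodic theorem, since only countably many integrable functions are involved.

The first lemma controls the scale and keeps one centre near the origin.

\begin{lemma}\label{lem:loc}
There are constants $0<\sigma_-<\sigma_+$, $r_+$ and $C_1$ such that for every admissible $(Q_n)$ and all large $n$:
\begin{enumerate}[label=(\alph*)]
\item $\alpha_K(Q_n)<1-p/a$;
\item $M_K(Q_n)\le C_1+\sup_{|F|<K}\Lambda(F,Q_n)$;
\item if $M(\theta,Q_n)\ge M_K(Q_n)-1$, then $\sigma_-\le\sigma(\theta)\le\sigma_+$ and $\min_k\norm{\mu_k}\le r_+$.
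\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\beta$ with $p/a<\beta<1-\alpha_K(P)$. There is $\eps>0$ with $\sup_\theta P\{d_\theta\le2\eps\}<1-\beta$. Otherwise we could find $\theta_l$ with $P\{d_{\theta_l}\le1/l\}\ge1-\beta-1/l$. Along a subsequence each centre would converge or tend to infinity, and by Fatou's lemma the at most $K$ finite limits would carry mass at least $1-\beta>\alpha_K(P)$. Since $Q_n\to P$ in the Prokhorov metric, for large $n$
\begin{equation}\label{eq:spread}
Q_n\{d_\theta>\eps\}\ge\beta\qquad\text{for all }\theta\in\Theta_K.
\end{equation}
This proves (a).

Choose $\eta\in(0,\beta)$ with $\beta'=(1-\eta)(\beta-\eta)>p/a$. Then choose an even integer $R$ such that $P(B_R^c)<\eta P(B_{R/2})$ and $\int_{B_R^c}U\,dP<\frac12\log2$. For large $n$ both inequalities hold for $Q_n$, and $\int_{B_R}Z\,dQ_n\le\int_{B_R}Z\,dP+1$.

Given $\theta$, number the components so that $r=\norm{\mu_1}$ is the smallest norm of a centre. Put $\sigma=\sigma(\theta)$, $F=\{\mu_2,\dots,\mu_K\}$ and
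\[
Y=\int_{B_R}\rho(d_\theta/\sigma)\,dQ_n.
\]
We may assume $Y<\infty$, since otherwise $M(\theta,Q_n)=-\infty$. We claim that
\begin{equation}\label{eq:claim}
\rho\big(e_F(x)/(4\sigma)\big)\le\rho(d_\theta(x)/\sigma)+Y/Q_n(B_{R/2})\qquad\text{for }\norm x>R.
\end{equation}
This is clear if $d_\theta(x)\ge e_F(x)/4$. Otherwise the centre nearest to $x$ is $\mu_1$, and $\norm{x-\mu_1}<\norm x/4$. Then $r>3\norm x/4>3R/4$, and $e_F(x)/4<r/3$. Every $y\in B_{R/2}$ now satisfies $d_\theta(y)\ge r-R/2>r/3$, so $Y\ge Q_n(B_{R/2})\rho(r/(3\sigma))$. This proves \eqref{eq:claim}.

By \eqref{eq:halve}, $\rho(e_F)\le\rho(e_F/(4\sigma))+(3+\log_2^+\sigma)U$. Use this and \eqref{eq:claim} outside $B_R$, and use $\rho(e_F)\le Z$ on $B_R$. Together with \eqref{eq:upper} we obtain
\begin{align*}
M(\theta,Q_n)-\Lambda(F,Q_n)
&\le C_0-p\log\sigma+\int\{\rho(e_F)-\rho(d_\theta/\sigma)\}\,dQ_n\\
&\le C-p\log\sigma+\tfrac12\log^+\sigma-(1-\eta)Y.
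\end{align*}
By \eqref{eq:spread}, the set $B_R\cap\{d_\theta>\eps\}$ has $Q_n$-mass at least $\beta-\eta$, and $d_\theta\ge\max\{\eps,r-R\}$ on it. Hence $M(\theta,Q_n)\le\Lambda(F,Q_n)+\phi(\sigma,r)$, where
\[
\phi(\sigma,r)=C-p\log\sigma+\tfrac12\log^+\sigma-\beta'\rho\big(\max\{\eps,r-R\}/\sigma\big).
\]
Uniformly in $r$, the function $\phi$ tends to $-\infty$ as $\sigma\to\infty$, and also as $\sigma\to0$ because $\beta'a>p$. So $\phi$ is bounded above, which gives (b). Moreover $\phi\to-\infty$ as $r\to\infty$, uniformly for $\sigma$ in a compact subset of $(0,\infty)$. For $\theta$ as in (c), inequality \eqref{eq:crude} yields $\phi(\sigma,r)\ge\log(g(0)/K)-1$, and (c) follows.
\end{proof}

The next two lemmas show that the maximal likelihood splits, up to $o(1)$, into the gain of the escaping centres and the optimal value for the other components.

\begin{lemma}\label{lem:lower}
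Let $(Q_n)$ be admissible and $1\le j\le K$. Let $F_n$ be sets of at most $K-j$ points such that, for every $R$, $F_n\cap B_R=\emptyset$ for large $n$. Then
\[
\liminf_n\{M_K(Q_n)-\Lambda(F_n,Q_n)\}\ge M_j.
\]
\end{lemma}

\begin{proof}
Fix $\theta\in\mathcal C_j$ and $\eta\in(0,1)$, and let $\tau=\sigma(\theta)$. Define
\[
\psi_n=(1-\eta)\psi(\cdot;\theta)+\frac{\eta}{|F_n|}\sum_{\mu\in F_n}f(\cdot;\mu,\tau^2I),
\]
or $\psi_n=\psi(\cdot;\theta)$ if $F_n$ is empty. This mixture has at most $K$ components and satisfies the ERC. So $M_K(Q_n)-\Lambda(F_n,Q_n)\ge\int h_n\,dQ_n$, where $h_n=\log\psi_n+\rho(e_{F_n})$.

If $e_{F_n}(x)=\norm x$, then $h_n(x)\ge\log(1-\eta)+m(x;\theta)$. For fixed $R$ and large $n$ this covers all $x\in B_R$. If $e_{F_n}(x)<\norm x$, the two terms of $\psi_n$ give
\[
\log\psi_n(x)\ge-C-|m(x;\theta)|-\rho(\norm x)\quad\text{and}\quad
\log\psi_n(x)\ge-C-\rho(e_{F_n}(x)/\tau).
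\]
Put $u=\min\{\norm x,e_{F_n}(x)/\tau\}$. By \eqref{eq:halve} with $t=1/\tau$, we have $\rho(u)\le\rho(e_{F_n}(x))+CU(x)$. Thus in both cases $h_n\ge-C(1+U)-|m(\cdot;\theta)|$, with $C$ independent of $n$ and $R$. By admissibility,
\[
\liminf_n\int h_n\,dQ_n\ge\log(1-\eta)+\int_{B_R}m(\cdot;\theta)\,dP-\int_{B_R^c}\{C(1+U)+|m(\cdot;\theta)|\}\,dP.
\]
Let $R\to\infty$, then $\eta\to0$, and take the supremum over $\theta\in\mathcal C_j$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $(Q_n)$ be admissible with $M_K(Q_n)<\infty$, and let $\theta_n\in\Theta_K$ satisfy $M_K(Q_n)-M(\theta_n,Q_n)\to0$. Then there is $j\in\{1,\dots,K\}$ such that, along a subsequence and after renumbering the components,
\begin{enumerate}[label=(\alph*)]
\item $(\pi_{nk},\mu_{nk},\Sigma_{nk})_{k\le j}$ converges to some $\theta^\star\in S_j$;
\item $\pi_{nk}\to0$ and $\norm{\mu_{nk}}\to\infty$ for $k>j$;
\item $M_K(Q_n)-\Lambda(F_n,Q_n)\to M_j<\infty$, where $F_n=\{\mu_{nk}:k>j\}$.
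\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:loc}(c) we may assume that $\pi_{nk}\to\pi_k$ and $\Sigma_{nk}\to\Sigma_k$ for all $k$, with positive definite limits. We may also assume that $\mu_{nk}\to\mu_k$ for $k\le j$ and $\norm{\mu_{nk}}\to\infty$ for $k>j$, where $j\ge1$. Put
\[
w=\sum_{k\le j}\pi_k,\qquad\psi_0=\sum_{k\le j}\pi_kf(\cdot;\mu_k,\Sigma_k),\qquad h_n=\log\psi(\cdot;\theta_n)+\rho(e_{F_n}).
\]
Then $\int h_n\,dQ_n=M(\theta_n,Q_n)-\Lambda(F_n,Q_n)$. Take $R\in\N$ with $P(B_R)>0$ and $R\ge2\norm{\mu_{nk}}$ for all $n$ and all $k\le j$.

Outside $B_R$ we have $d_{\theta_n}\ge e_{F_n}/2$. By \eqref{eq:upper} and \eqref{eq:halve}, $h_n\le C(1+U)$ there, with $C$ independent of $n$ and $R$.

On $B_R$ we have $h_n\le\log\psi(\cdot;\theta_n)+Z$. The functions $\psi(\cdot;\theta_n)$ are uniformly bounded, and $\limsup_n\psi(x_n;\theta_n)\le\psi_0(x)$ whenever $x_n\to x$. Since $B_R$ is closed and $Q_n(B_R)\to P(B_R)$, the portmanteau theorem shows that $Q_n(\cdot\mid B_R)\to P(\cdot\mid B_R)$ weakly. Skorokhod's representation and Fatou's lemma now give
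\[
\limsup_n\int h_n\,dQ_n\le\int_{B_R}(\log\psi_0+Z)\,dP+C\int_{B_R^c}(1+U)\,dP.
\]
By Lemma~\ref{lem:lower} the left side is at least $M_j>-\infty$. Hence $w>0$, and $\psi_0=w\,\psi(\cdot;\theta^\star)$ with $\theta^\star=(\pi_k/w,\mu_k,\Sigma_k)_{k\le j}\in\Theta_j$. Letting $R\to\infty$ yields
\[
M_j\le\liminf_n\int h_n\,dQ_n\le\limsup_n\int h_n\,dQ_n\le\log w+M(\theta^\star,P)<\infty.
\]
As $w\le1$ and $M(\theta^\star,P)\le M_j$, we conclude that $w=1$, $\theta^\star\in S_j$ and $\int h_n\,dQ_n\to M_j$.
\end{proof}

\begin{theorem}[Limits of the MLE]\label{thm:limits}
Let $(X_i)$ be stationary and ergodic with marginal distribution $P$, and let Assumptions \ref{A} and \ref{B} hold. Then the following is true almost surely. For large $n$ an MLE exists, and every MLE satisfies $\sigma_-\le\sigma(\theta_n)\le\sigma_+$. Every subsequence of a sequence of MLEs has a further subsequence along which $j\ge1$ components converge to a member of $S_j$, while the other $K-j$ have weights tending to zero and centres tending to infinity.
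\end{theorem}

\begin{proof}
Suppose that $(P_n)$ is admissible. Existence follows from Lemma~\ref{lem:loc}(a) and Theorem~\ref{thm:finite}. Since $M(\theta,P_n)=\ell_n(\theta)+\int Z\,dP_n$, every MLE satisfies $M(\theta_n,P_n)=M_K(P_n)<\infty$. Lemmas \ref{lem:loc}(c) and \ref{lem:split} give the other assertions.
\end{proof}

We will need a uniform version. Let $\cF_R$ be the family of sets of at most $K$ points outside $B_{2R}$. Almost surely, for every $\eps>0$ and $R$, and for all large $n$, each MLE $\theta_n$ admits an index $j$ with $M_j<\infty$ and a set $F\in\cF_R$ such that
\begin{equation}\label{eq:uniform}
|F|\le K-j,\qquad\dist(G_{\theta_n},\cS_j)\le\eps,\qquad M_K(P_n)\le M_j+\Lambda(F,P_n)+\eps.
\end{equation}
Indeed, a subsequence of MLEs for which this fails would contradict Lemma~\ref{lem:split}.

It remains to bound the gain of remote centres. Write $Z_i=Z(X_i)$, and let $T_{n,l}$ be the sum of the $l$ largest of $Z_1,\dots,Z_n$, divided by $n$. Thus $T_{n,0}=0$.

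\begin{lemma}\label{lem:gain}
Suppose that $tP\{Z>t\}\to c\in[0,\infty)$ as $t\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item $\sup_{F\in\cF_R}\Lambda(F,P)\to0$ as $R\to\infty$.
\item If the $X_i$ are i.i.d., then for every $\eps>0$ there is $R$ with
\[
\limsup_n\Pr\big[\Lambda(F,P_n)>T_{n,|F|}+\eps\text{ for some }F\in\cF_R\big]\le\eps.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta\in(0,1]$, $q=1+\eta$ and $F\in\cF_R$. For $\mu\in F$ put $t_\mu=\rho(\norm\mu/2)\ge\rho(R)$. We first show that
\begin{equation}\label{eq:window}
Z-\rho(e_F)\le\frac4\eta\,U\,\ind_{B_R^c}+Z\,\ind\Big\{Z\in\bigcup_{\mu\in F}[t_\mu,qt_\mu]\Big\}.
\end{equation}
The left side vanishes on $B_R$, and it is at most $U(x)$ if $e_F(x)\ge\norm x/2$. In the remaining case $\norm{x-\mu}<\norm x/2$ for some $\mu\in F$. Then $\norm x/4<\norm\mu/2<\norm x$, so $t_\mu\le Z(x)\le t_\mu+2U(x)$. Either $Z(x)\le qt_\mu$, or $(1-1/q)Z(x)\le2U(x)$ and hence $Z(x)\le4U(x)/\eta$. This proves \eqref{eq:window}. The hypothesis also implies
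\begin{equation}\label{eq:thin}
qt\,P\{t\le Z\le qt\}\to c\eta\qquad\text{as }t\to\infty.
\end{equation}

(a) By \eqref{eq:window} and \eqref{eq:thin}, the upper limit of the supremum is at most $Kc\eta$, and $\eta$ is arbitrary.

(b) Let $\delta=\eps/(4K+1)$ and $c^*=\sup_ttP\{Z>t\}<\infty$. Choose $\kappa>0$ with $2c^*\kappa\le\delta^3$. Next choose $\eta$ with $c\eta<\delta$ and $c^2\eta\le\delta\kappa^2$. For $h\in\mathbb Z$ put $I_h=(q^h,q^{h+1}]$ and
\[
W_{nh}=\frac1n\sum_{i=1}^nZ_i\,\ind\{Z_i\in I_h,\ Z_i\le\kappa n\}.
\]
By \eqref{eq:thin} we can choose $R$ so large that $\E[W_{nh}]\le\delta$ for all $n$ and all $h$ with $q^{h+1}\ge\rho(R)$, and also $(4/\eta)\int_{B_R^c}U\,dP\le\delta^2$. We exclude three events.

First, by Markov's inequality, $(4/\eta)\int_{B_R^c}U\,dP_n>\delta$ has probability at most $\delta$.

Second,
\[
\sum_h\Var[W_{nh}]\le\frac1n\E\big[Z_1^2\,\ind\{Z_1\le\kappa n\}\big]\le\frac1n\int_0^{\kappa n}2tP\{Z>t\}\,dt\le2c^*\kappa\le\delta^3.
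\]
By Chebyshev's inequality, the event that $W_{nh}>\E[W_{nh}]+\delta$ for some $h$ has probability at most $\delta$.

Third, the event that $\kappa n<Z_i\le Z_l\le qZ_i$ for some distinct $i,l\le n$ has probability at most
\[
n^2P\{Z>\kappa n\}\sup_{t>\kappa n}P\{t\le Z\le qt\}.
\]
The upper limit of this bound is at most $c^2\eta/\kappa^2\le\delta$.

Suppose that none of the three events occurs, and integrate \eqref{eq:window} with respect to $P_n$. The first term contributes at most $\delta$. Each interval $[t_\mu,qt_\mu]$ meets at most two of the $I_h$, and these have $q^{h+1}\ge\rho(R)$. So the observations with $Z_i\le\kappa n$ contribute at most $4K\delta$ to the second term. Each interval contains at most one $Z_i>\kappa n$, and these observations contribute at most $T_{n,|F|}$. Hence $\Lambda(F,P_n)\le T_{n,|F|}+\eps$ for all $F\in\cF_R$. Since $3\delta\le\eps$, this proves (b).
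\end{proof}

\begin{theorem}[Existence of the population version]\label{thm:exist}
Let Assumptions \ref{A} and \ref{B} hold. Suppose that $K=1$, or that $tP\{Z>t\}$ has a finite limit as $t\to\infty$. Then $M_K<\infty$, and $\cS_K$ is non-empty and compact.
\end{theorem}

\begin{proof}
If $K=1$, only $F=\emptyset$ occurs below, and its gain is zero. If $K\ge2$, then $\sup_\mu\Lambda(\{\mu\},P)<\infty$ by \eqref{eq:gainfinite} and Lemma~\ref{lem:gain}(a), and $\Lambda(F,P)\le\sum_{\mu\in F}\Lambda(\{\mu\},P)$. In both cases Lemma~\ref{lem:loc}(b) with $Q_n=P$ gives $M_K<\infty$.

Apply Lemma~\ref{lem:split} with $Q_n=P$ to any maximising sequence $(\theta_n)$. By Lemma~\ref{lem:gain}(a), $\Lambda(F_n,P)\to0$, so $M_j=M_K$. A subsequence of $(G_{\theta_n})$ therefore converges to a member of $\cS_j\subseteq\cS_K$. This shows that $\cS_K\neq\emptyset$, and taking $\theta_n\in S_K$ shows that $\cS_K$ is compact.
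\end{proof}

\subsection{Characterisation of consistency}

We now drop the standing assumptions. An outlier that captures a component need not destroy consistency if the population version has a component to spare. The next lemma shows that a spare component can only occur under Assumption~\ref{D}.

\begin{lemma}\label{lem:surplus}
Let $a>p$. If $\cS_K$ contains a distribution with fewer than $K$ support points, then Assumption~\ref{D} holds.
\end{lemma}

\begin{proof}
Let $G_{\theta^\star}$ be that distribution, and put $\psi^\star=\psi(\cdot;\theta^\star)$ and $\tau=\sigma(\theta^\star)$. For $\mu\in\R^p$ let $f_\mu=f(\cdot;\mu,\tau^2I)$. For $\eta\in(0,\frac12]$ the density $(1-\eta)\psi^\star+\eta f_\mu$ belongs to the model, so by \eqref{eq:target}
\[
\int\eta^{-1}\log(1-\eta+\eta f_\mu/\psi^\star)\,dP\le0.
\]
The integrand is at least $-2$ and tends to $f_\mu/\psi^\star-1$ as $\eta\to0$. Fatou's lemma gives $\int f_\mu/\psi^\star\,dP\le1$ for every $\mu$.

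Take $s$ from \eqref{eq:env} for $T=\{\theta^\star\}$, and put $Z_s(x)=\rho(\norm x/s)$. On the ball of radius $\tau r_0$ about $\mu$ we have $f_\mu\ge\tau^{-p}g(r_0^2)>0$. So the $P$-integral of $e^{Z_s}$ over this ball is bounded uniformly in $\mu$. Covering $B_R$ by such balls yields
\[
\int_{B_R}e^{Z_s}\,dP\le CR^p\qquad\text{for }R\ge1.
\]
Choose $b\in(p,a)$. For large $\norm x$ we have $Z_s(x)\ge b\log\norm x\ge1$. Since $ze^{-z}$ decreases for $z\ge1$, it follows that $Z_s(x)\le b\norm x^{-b}(\log\norm x)\,e^{Z_s(x)}$. The integral of $Z_s$ over $B_{2^{l+1}}\setminus B_{2^l}$ is therefore $O(l\,2^{-(b-p)l})$, which is summable in $l$.
\end{proof}

\begin{theorem}[Consistency]\label{thm:main}
Let $X_1,X_2,\dots$ be i.i.d.\ from an arbitrary distribution $P$ on $\R^p$. Let $g$ be any generator and $\gamma\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For $K\ge2$, the MLE is strongly consistent if and only if Assumptions \ref{A} and \ref{D} hold.
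\item For $K\ge2$ and regular $g$, the MLE is weakly consistent if and only if Assumptions \ref{A}, \ref{B} and \ref{C} hold. Without regularity these assumptions remain sufficient, and \ref{A} and \ref{C} remain necessary.
\item For $K=1$, Assumptions \ref{A} and \ref{B} imply strong consistency. For regular $g$ they are necessary for weak consistency.
\end{enumerate}
The sufficiency statements in (a) and (c) also hold for stationary ergodic data.
\end{theorem}

\begin{proof}
\emph{Step 1: sufficiency.} In all three cases Theorem~\ref{thm:exist} shows that $M_K<\infty$ and that $\cS_K$ is non-empty and compact. For $K=1$ the claim now follows from Theorem~\ref{thm:limits}.

Let $K\ge2$. Take any $\eps>0$ such that $4\eps$ is smaller than each of the positive differences $M_K-M_j$, $j<K$. Let $E_n$ be the event that $\sup_{F\in\cF_R}\Lambda(F,P_n)\le2\eps$, where $R$ is chosen as follows.
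\begin{itemize}
\item Under Assumption~\ref{D}, use $\Lambda(F,P_n)\le\int_{B_R^c}Z\,dP_n$ for $F\in\cF_R$. By the ergodic theorem there is $R$ such that almost surely $E_n$ occurs for all large $n$.
\item Under Assumption~\ref{C}, we have $\max_{i\le n}Z_i/n\to0$ and hence $T_{n,K}\to0$ in probability. By Lemma~\ref{lem:gain}(b) there is $R$ with $\liminf_n\Pr[E_n]\ge1-\eps$.
\end{itemize}
Lemma~\ref{lem:lower} with $j=K$ and $F_n=\emptyset$ shows that almost surely $M_K(P_n)\ge M_K-\eps$ for large $n$. For large $n$, on $E_n$, the index $j$ in \eqref{eq:uniform} therefore satisfies $M_K-\eps\le M_j+3\eps$. This forces $M_j=M_K$, so $\cS_j\subseteq\cS_K$ and $\Delta_n(\cS_K)\le\eps$. As $\eps$ can be arbitrarily small, the MLE is strongly consistent in the first case and weakly consistent in the second.

\medskip\noindent
\emph{Step 2: weak consistency implies Assumption~\ref{A}.} Suppose that $\alpha_K(P)\ge1-p/a$. If $\alpha_K(P)=1$, then $\alpha_K(P_n)=1$ almost surely. If $\alpha_K(P)=0$, then $\alpha_K(P_n)>0\ge1-p/a$. Otherwise take a set $H$ of at most $K$ points with $P(H)=\alpha_K(P)\in(0,1)$. By the central limit theorem, $P_n(H)>P(H)\ge1-p/a$ with probability tending to $1/2$. In every case Theorem~\ref{thm:finite}(b) shows that, with probability at least $1/2-o(1)$, no MLE exists.

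\medskip\noindent
\emph{Step 3: for $K\ge2$, weak consistency implies Assumption~\ref{C} and strong consistency implies Assumption~\ref{D}.} By Step 2, $a>p$. If a member of $\cS_K$ has fewer than $K$ support points, both assumptions follow from Lemma~\ref{lem:surplus}. So suppose that every member has exactly $K$.

Then there are $\eps\in(0,1)$ and a compact $T\subset\Theta_K$ such that $\dist(G_\theta,\cS_K)\le\eps$ implies $\theta\in T$. If not, compactness of $\cS_K$ would give a sequence $\theta_l$ that leaves every compact set while $G_{\theta_l}\to G^\star\in\cS_K$. Choose disjoint, relatively compact open neighbourhoods of the $K$ support points of $G^\star$. For large $l$ each has positive $G_{\theta_l}$-mass, so together they contain all $K$ components of $\theta_l$. This is a contradiction.

Take $s$ and $C$ from \eqref{eq:env} for this $T$, and suppose that an MLE $\theta_n$ lies in $T$. For $i\le n$, compare it with the mixture $\frac12f(\cdot;0,s^2I)+\frac12f(\cdot;X_i,s^2I)$:
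\[
nC-\sum_{l=1}^n\rho(\norm{X_l}/s)\ \ge\ n\ell_n(\theta_n)\ \ge\ n\log\frac{g(0)}{2s^p}-\sum_{l\ne i}\rho(\norm{X_l}/s).
\]
All terms are finite because $\ell_n(\theta_n)>-\infty$. Hence there is a constant $b>0$ such that
\[
\Delta_n(\cS_K)\le\eps\quad\Longrightarrow\quad\max_{i\le n}\rho(\norm{X_i}/s)\le bn.
\]
Put $u_n=\Pr[\rho(\norm X/s)>bn]$. Weak consistency gives $(1-u_n)^n\to1$, so $nu_n\to0$, and Assumption~\ref{C} follows by monotonicity. Strong consistency gives $\rho(\norm{X_n}/s)\le bn$ for all large $n$, almost surely. By the second Borel--Cantelli lemma $\sum_nu_n<\infty$, which is Assumption~\ref{D}.

\medskip\noindent
\emph{Step 4: for regular $g$, $S_K\ne\emptyset$ implies Assumption~\ref{B}.} Let $\theta^\star\in S_K$, and take $s$ from \eqref{eq:env} for $T=\{\theta^\star\}$. Since $\psi(X;\theta^\star)>0$, we have $\rho(\norm X/s)<\infty$ almost surely, and
\[
\log\frac{f(X;0,4s^2I)}{\psi(X;\theta^\star)}\ge\rho(\norm X/s)-\rho\big(\norm X/(2s)\big)-C.
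\]
By \eqref{eq:target}, the non-negative variable $\rho(\norm X/s)-\rho(\norm X/(2s))$ is integrable. Regularity then gives $\E[\omega(\norm X/s)]<\infty$.
\end{proof}

Substituting the expressions for $\rho$, $\omega$ and $a$ from Section~\ref{sec:model} gives the two most common cases.

\begin{corollary}\label{cor:models}
Let $K\ge2$ and let the data be i.i.d.
\begin{enumerate}[label=(\alph*)]
\item For Student-$t$ components, the MLE is strongly consistent if and only if $\alpha_K(P)<\nu/(\nu+p)$ and $\E[\log^+\norm X]<\infty$. It is weakly consistent if and only if $\alpha_K(P)<\nu/(\nu+p)$ and $\Pr[\norm X>r]=o(1/\log r)$ as $r\to\infty$.
\item For Gaussian components, weak and strong consistency are equivalent. They hold if and only if $\alpha_K(P)<1$ and $\E\norm X^2<\infty$.
\end{enumerate}
\end{corollary}

For example, let $P$ have no atoms and $\Pr[\log\norm X>t]=1/(t\log t)$ for large $t$. Every Student-$t$ mixture then has expected log-likelihood $-\infty$. The MLE is weakly but not strongly consistent.

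\begin{remark}[Parameters and clusters]\label{rmk:param}
Under the sufficient conditions of Theorem~\ref{thm:main}, the Euclidean distance from $\theta_n$ to $S_K$ also tends to zero, in the same mode of convergence. This is the form of consistency considered in \cite{ch25}. By Theorem~\ref{thm:limits} it is enough to check this for deterministic sequences with $\sigma_-\le\sigma(\theta_n)\le\sigma_+$ and $G_{\theta_n}\to G^\star\in\cS_K$. Along a subsequence the weights and scatter matrices converge, and by tightness so do the centres with positive limiting weight. Replace these quantities by their limits and leave the other centres unchanged. The resulting parameters have mixing distribution $G^\star$, so they lie in $S_K$, and their distance from $\theta_n$ tends to zero.

If $g$ is continuous, then along the subsequences of Theorem~\ref{thm:limits} the posterior probabilities $\pi_{nk}f(x;\mu_{nk},\Sigma_{nk})/\psi(x;\theta_n)$ converge at every $x$ with $\psi(x;\theta^\star)>0$. The limits are those of $\theta^\star$ for the $j$ surviving components and zero for the others. The maximum posterior assignment of $x$ thus eventually agrees with that of $\theta^\star$, unless the latter has a tie.
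\end{remark}

\section{The MLE in the case of very heavy tails}\label{sec:heavy}

Assumption~\ref{C} says that $tP\{Z>t\}$ tends to zero. We now determine how many components survive if the limit is positive or infinite. The notation is that of Section~\ref{sec:limits}. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$.

\begin{theorem}\label{thm:heavy}
Let $K\ge2$, let the data be i.i.d., and let Assumptions \ref{A} and \ref{B} hold, with $s=1$. Suppose that $tP\{Z>t\}\to c\in(0,\infty]$.
\begin{enumerate}[label=(\alph*)]
\item Let $c<\infty$. Then $M_1<\dots<M_K<\infty$, and $\cS_1,\dots,\cS_K$ are non-empty, compact and disjoint. Let $J_n$ be the smallest maximiser of $M_j+T_{n,K-j}$ over $1\le j\le K$. Then $\Delta_n(\cS_{J_n})\to0$ in probability, and $J_n$ converges in distribution to
\[
J=\argmax_{1\le j\le K}\Big\{M_j+c\sum_{i=1}^{K-j}\Gamma_i^{-1}\Big\}.
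\]
Both $\Pr[J=1]$ and $\Pr[J=K]$ are positive.
\item If $c=\infty$, then $\Delta_n(\cS_1)\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Assumption~\ref{A} holds for every $j\le K$ in place of $K$. By Theorem~\ref{thm:exist}, $M_j<\infty$ and $\cS_j$ is non-empty and compact. Since $c>0$, $Z$ is not integrable. By \eqref{eq:halve} and Assumption~\ref{B}, $\rho(\norm X/s)$ is then not integrable for any $s$. Lemma~\ref{lem:surplus} shows that all members of $\cS_j$ have exactly $j$ support points. So the $\cS_j$ are disjoint, and $M_{j-1}=M_j$ is impossible.

Put $V_{nj}=M_j+T_{n,K-j}$. The function $\zeta(u)=\inf\{t:P\{Z>t\}\le u\}$ satisfies $u\zeta(u)\to c$ as $u\to0$. The $K$ largest of $Z_1,\dots,Z_n$ are jointly distributed as $(\zeta(\Gamma_i/\Gamma_{n+1}))_{i\le K}$, and $\Gamma_{n+1}/n\to1$ almost surely. Hence $(V_{nj})_{j\le K}$ converges in distribution to the vector with entries $V_j=M_j+c\sum_{i\le K-j}\Gamma_i^{-1}$. Differences between distinct $V_j$ have continuous distributions. So the gap $\xi$ between the two largest $V_j$ is almost surely positive, and $J_n\to J$ in distribution. We have $J=1$ if $c/\Gamma_{K-1}>M_K-M_1$, and $J=K$ if $c(K-1)/\Gamma_1<M_K-M_{K-1}$. Both events have positive probability.

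As $Z$ is integrable on balls, $P$ has unbounded support. The set $F_n$ of the $K-j$ observations of largest norm therefore leaves every ball almost surely. Moreover $\Lambda(F_n,P_n)\ge T_{n,K-j}$, because $e_{F_n}$ vanishes on $F_n$. Fix $\eps>0$. By Lemma~\ref{lem:lower}, almost surely
\[
M_K(P_n)\ge\max_jV_{nj}-\eps\qquad\text{for large }n.
\]
By \eqref{eq:uniform} and Lemma~\ref{lem:gain}(b), with probability at least $1-\eps-o(1)$ an MLE exists and each MLE is within $\eps$ of some $\cS_j$ with $M_K(P_n)\le V_{nj}+2\eps$. Such a $j$ equals $J_n$ unless the two largest $V_{nj}$ differ by at most $3\eps$. Hence
\[
\limsup_n\Pr[\Delta_n(\cS_{J_n})>\eps]\le\eps+\Pr[\xi\le3\eps].
\]
The left side does not decrease as $\eps\downarrow0$, and the right side tends to zero. So the left side vanishes for every $\eps>0$.

\medskip\noindent
(b) Fix $\eps\in(0,1]$ and $R=1$. We show that, with probability tending to one, \eqref{eq:uniform} can only hold with $j=1$. This is immediate if $M_2=\infty$. So let $M_2<\infty$. By \eqref{eq:crude}, $\sup_\mu\Lambda(\{\mu\},P)<\infty$.

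Suppose that \eqref{eq:uniform} holds with $j\ge2$, so that $|F|\le K-2$. For each $i\le n$, \eqref{eq:crude} applied to $F\cup\{X_i\}$ gives
\[
M_K(P_n)\ge\Lambda(F,P_n)+\rho(e_F(X_i))/n+\log(g(0)/K).
\]
Thus $\rho(e_F(X_i))\le bn$ for all $i\le n$, where $b>0$ is a non-random constant. Let $r_n=\sup\{r:\rho(r)\le bn\}$. By left-continuity $\rho(r_n)\le bn$. We have shown that the sample is covered by $K-1$ closed balls of radius $r_n$.

It remains to see that such a covering is unlikely. Let $H_n=\{Z>2bn\}$. If $x\in H_n$ and $\norm{x-\mu}\le2r_n$, then $\rho(e_{\{\mu\}}(x))\le\rho(r_n)+U(x)$, so that $Z(x)-\rho(e_{\{\mu\}}(x))+U(x)\ge bn$. Integration gives, uniformly in $\mu$,
\[
bn\,P\big(H_n\cap\{x:\norm{x-\mu}\le2r_n\}\big)\le\Lambda(\{\mu\},P)+\int U\,dP\le C.
\]
Since $nP(H_n)\to\infty$, the largest mass that $P(\cdot\mid H_n)$ gives to a ball of radius $2r_n$ tends to zero. The first $K$ terms of the infinite sequence $(X_i)$ that fall in $H_n$ are i.i.d.\ from $P(\cdot\mid H_n)$. With probability tending to one, their indices are at most $n$ and their mutual distances exceed $2r_n$. In that case $K-1$ balls of radius $r_n$ cannot cover the sample.
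\end{proof}

\begin{remark}[A critical example]
Fit two univariate $t_\nu$ components to data $X=e^Y$, where $Y$ is standard Cauchy. Theorem~\ref{thm:heavy}(a) applies with $c=(\nu+1)/\pi$. An optimal two-component fit exists, and $M_2-M_1>0$ is its advantage in expected log-likelihood ratio over the best single component. The MLE is close to $\cS_2$ with limiting probability
\[
\Pr[c/\Gamma_1<M_2-M_1]=\exp\Big(-\frac{\nu+1}{\pi(M_2-M_1)}\Big).
\]
With the complementary limiting probability it is close to $\cS_1$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The constrained MLE can fail in three ways. Its scale can collapse onto large atoms, its scale can explode, or extreme observations can capture some of its components. Assumptions \ref{A}, \ref{B} and \ref{C} rule these out, and for regular generators and $K\ge2$ none of them can be weakened. Almost sure convergence needs exactly Assumptions \ref{A} and \ref{D}, whatever the generator. Fitting more components than $P$ requires does not affect consistency. For Student-$t$ mixtures the tail conditions are only logarithmic, but in contrast to the one-component case they cannot be removed.

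Some questions remain open. For irregular generators we have not characterised weak consistency, because the necessity of Assumption~\ref{B} was proved only under regularity. If $tP\{Z>t\}$ has no limit, Theorems \ref{thm:limits} and \ref{thm:main} apply, but they do not give the distribution of the number of surviving components. All results are for global maximisers, and we have not studied rates of convergence.

\end{document}
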